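# How Long Must the Horizon Be? Stability of the Classical MPC for Humanoid Gait Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical MPC for humanoid gait generation minimizes the CoM jerk under ZMP constraints and relies on a long horizon to keep the CoM bounded. We determine when this works for the sampled linear inverted pendulum, in the worst case over plans whose ZMP region has width $d$ and speed at most $v$. If the cost has no term centering the ZMP, no horizon is sufficient. With any positive centering weight, a finite horizon is sufficient. For given footsteps of fixed orientation we find its leading term as $v/d\to\infty$, with the pendulum frequency $\eta$, the sampling time $\delta$ and the weights held fixed. On footstep plans it is $3+O(\sqrt{\eta\delta})$ times the preview $\eta^{-1}\log(v/d)$ that suffices for intrinsically stable MPC. If the region may also glide, it is $4(120\,\alpha v/\beta d)^{1/5}$, where $\alpha$ and $\beta$ weigh jerk and centering. A capturability constraint leaves the first law unchanged and lowers the second by at most 2.5%. Sufficient horizons of the same orders are obtained with rotating feet and automatic footstep placement.

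## I. Introduction

A walking humanoid keeps its balance if the Zero Moment Point (ZMP) stays in a region that moves with the feet. The dynamics linking the ZMP to the Center of Mass (CoM) is unstable. A gait generator must therefore also ensure *internal stability*, i.e., a bounded distance between CoM and ZMP.

The classical solution is the Model Predictive Control (MPC) scheme of Wieber [1], which minimizes the CoM jerk under ZMP constraints. A term attracting the ZMP to the center of its region is often added, as in preview control [2], and the scheme extends to velocity tracking and automatic footstep placement [3]. None of its constraints enforces internal stability. The usual justification is that minimizing a derivative of the CoM over a long enough horizon rules out divergence [4]–[6]. A second safeguard is a terminal *capturability constraint* [7], whose recursive feasibility is studied in [8].

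Scianca, De Simone, Lanari and Oriolo [9] describe the first argument as heuristic, and show simulations in which each safeguard fails. They propose an intrinsically stable MPC (IS-MPC) with an explicit stability constraint. For given footsteps of fixed orientation, they prove it recursively feasible and stable if the preview exceeds the control horizon by $\eta^{-1}\log(2v/\eta d)$. Later guarantees also rest on added ingredients, such as a projection on the viability kernel [6]. This leaves open whether the classical scheme has a horizon that works for every plan, and how long that horizon is.

General MPC theory does not settle the question. For regulation of linear systems under fixed convex constraints, long horizons stabilize compact subsets of the interior of the viability kernel [10]. Results on time-varying economic MPC assume turnpike and continuity properties along the optimal trajectory [11]. In gait generation the constraints move and never stop being active. The cost itself pushes the state toward the boundary of the viability kernel, and the difficulty is to bound how close it gets.

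We answer the question for the sampled Linear Inverted Pendulum (LIP) without disturbances. Items 1–4 concern given footsteps of fixed orientation, as in the analysis of [9]. Thresholds are leading terms for $v/d\to\infty$.

1. Without ZMP centering, every horizon fails on some footstep plan, even for a robot starting at rest.
2. With centering, the critical horizon on footstep plans is $3+O(\sqrt{\eta\delta})$ times the IS-MPC preview, whatever the weights.
3. If only the speed of the region is bounded, which is all that the bound of [9] uses, the critical horizon is $4(120\,\alpha v/\beta d)^{1/5}$. This is exponentially longer than the IS-MPC preview.
4. The capturability constraint changes neither item 1 nor item 2, and saves at most 2.5% in item 3.
5. Horizons of the same orders suffice with rotating feet and automatic footstep placement. With velocity tracking, a horizon linear in $v/d$ suffices.

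The results come from one quantity: the longest time for which the optimizer can keep the ZMP on one edge of its region. During that time it has no authority left to react to news in one direction. The horizon must cover this time in addition to the IS-MPC preview.

Section II formulates the problem. Section III analyzes a single iteration, and Sect. IV derives the critical horizons. Section V treats the extended scheme, and Sect. VI concludes.

## II. Problem and Approach

### A. Prediction Model

Let $x(t)\in\mathbb R^2$ be the horizontal CoM position and $z=x-\ddot x/\eta^2$ the ZMP. As in [1], the jerk is constant on sampling intervals of length $\delta$. We assume throughout that $\eta\delta\le 3/8$, which allows $\delta=0.1$ s for CoM heights of 0.7 m or more.

For sequences, write $(\nabla w)_j=w_j-w_{j-1}$ and $(\Delta w)_j=w_{j+1}-2w_j+w_{j-1}$. The CoM trajectory is a cubic spline. In terms of its B-spline coefficients $w_j$, at time $j\delta$ we have
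$$x=w_j+(\Delta w)_j/6,\qquad \dot x=(w_{j+1}-w_{j-1})/2\delta,\qquad \ddot x=(\Delta w)_j/\delta^2 .$$
The ZMP samples are therefore given exactly by
$$z=Lw,\qquad L=1-a\Delta,\qquad a=(\eta\delta)^{-2}-1/6. \tag{1}$$
Define $r\in(0,1)$ by $a=r/(1-r)^2$, so that $\log(1/r)=\eta\delta\,(1+O(\eta^2\delta^2))$. On sequences of at most linear growth, the inverse $G$ of $L$ is the convolution with the probability kernel $G_l=\frac{1-r}{1+r}r^{|l|}$. The sampled divergent component of motion $\xi_j=(w_j-rw_{j-1})/(1-r)$ obeys
$$\xi_j=(1-r)z_j+r\,\xi_{j+1}.$$

### B. Plans

A *plan* is a sequence of ZMP regions $c_j+E_j$, $j\in\mathbb Z$. The $E_j$ are congruent rectangles centered at the origin, with shorter side $d$. The increments $\nu=\nabla c$ satisfy $|\nu_j|\le v\delta$. We take $d/2$ as the unit of length, so that
$$|\nu_j|\le\sigma,\qquad \sigma=2v\delta/d .$$
In a *footstep plan*, the center moves only during double support. Each such phase consists of $n_d$ equal increments, and two phases are separated by at least one zero increment. Step lengths and single support durations are otherwise arbitrary.

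Until Sect. V, the plan cannot be modified and all $E_j$ have the same orientation.

### C. The MPC Scheme

At iteration $k$ the state is $(w_{k-2},w_{k-1},w_k)$. Let $N$ be the horizon in samples, $K=k+N$, and $e=z-c$. The controller sees the plan only up to sample $K-1$. It solves
$$\min\ \sum_{j=k}^{K-1}\alpha|\dddot x_j|^2+\beta|e_j|^2\quad\text{subject to } e_j\in E_j,\quad k\le j<K, \tag{2}$$
and applies the first input. Here $\alpha>0$, $\beta\ge0$, and $\dddot x_j=(\nabla^3w)_{j+1}/\delta^3$. Optionally, it adds a capturability constraint in either of the forms
$$\xi_K=z_{K-1}\qquad\text{or}\qquad \xi_K\in c_{K-1}+E_{K-1}. \tag{3}$$

### D. Safe Horizons

For the analysis we use the offset $y_j=\xi_j-(1-r)\sum_{i\ge0}r^ic_{j+i}$, which depends on the whole plan. It satisfies
$$y_j=(1-r)e_j+r\,y_{j+1}. \tag{4}$$
Let $\mathcal Y_k=(1-r)\sum_{i\ge0}r^iE_{k+i}$. With fixed orientation, $\mathcal Y_k=E_k$. If $y_k\notin\mathcal Y_k$, then $y$ diverges under all admissible inputs, and so does $x-z$. If $y_k\in\mathcal Y_k$ for all $k$, then $\xi-c$, $w-c$ and $x-z$ are bounded. The *margin* $m_k$ is the distance of $y_k$ from the boundary of $\mathcal Y_k$, counted positively inside.

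An *initial state* is specified by a history $w_j$, $j\le0$, with $w-c$ bounded and $|e_j|\le D$ for $j<0$. The constant $D$ is fixed and is at least the half-diagonal of $E_j$. This includes all states with an admissible past, and any given state is included for a suitable $D$.

We call $N$ **safe** for a class of plans if the MPC is recursively feasible and internally stable for every plan in the class and every initial state with $m_0\ge1/3$.

**Proposition 1.** *If $\beta=0$, no horizon is safe for footstep plans, for any $\sigma>0$, with or without (3).*

*Proof.* Let the robot rest at the origin, with $c_j=0$ long enough that $m_0\ge 1/3$. Move the region backward along its shorter side, in small steps, until $c_j=-1$. Hold it there for $N$ samples. Then take one more backward step, with first increment at $K$, and stop.

Up to iteration $K-N$, resting is feasible and is the only motion of zero cost. Hence $\xi_{K-N+1}=0$. All centers from that sample on are at most $-1$, and some are smaller. Thus $y_{K-N+1}>1$. ∎

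The same proof applies to a cost on CoM velocity or acceleration.

From now on $\beta>0$. We also take $\sigma\ge3$, which is no restriction for sufficient conditions. Set
$$\gamma=\frac{\alpha}{\beta\delta^6},\qquad n_\sigma=\frac{\log\sigma}{\log(1/r)},\qquad N_0=4(60\gamma\sigma)^{1/5}.$$
Up to a factor $1+O(\eta^2\delta^2)$ and an additive constant, $n_\sigma\delta$ is the IS-MPC preview. Moreover, $N_0\delta=4(120\,\alpha v/\beta d)^{1/5}$.

The letter $C$ denotes positive constants that may depend on $\eta$, $\delta$, $n_d$, $D$ and the weights, but not on $\sigma$, $N$ or the plan.

## III. Analysis of the Generic Iteration

With fixed orientation, (2) splits into two scalar problems. After rescaling, each has $E_j=[-1,1]$ and $|\nu_j|\le\sigma$. In this section and the next we consider one of them.

### A. Optimality Conditions

Extend a predicted trajectory by setting $e_j=y_K$ for $j\ge K$. This extension need not be admissible. It makes $y$ constant after $K$, so $w=G(c+e)$.

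Let $(Rw)_j=\sqrt\gamma\,(\nabla^3w)_{j+1}$. The cost divided by $\beta$ is
$$\sum_{j=k}^{K-1}e_j^2+u_j^2,\qquad u=g+Pe,\quad g=RGc,\quad P=RG .$$
Here $|g_j|\le C\sigma$, and the kernel of $P$ is $O(r^{|l|})$. The operator $H=P^*P$ is positive semidefinite, annihilates constants, and has kernel $O((1+|l|)r^{|l|})$.

Let $e^<$ equal $e$ before $K$ and zero from $K$ on, so that $|e^<|\le D$. Define
$$\bar f=\gamma\Delta^3G^2c,\qquad f=\bar f-He^<=\gamma\Delta^3G^2(c+e^<). \tag{5}$$
Equivalently, $f=-P^*(g+Pe^<)$. This is the *pull* that the jerk cost exerts on the ZMP, and $|f_j|\le C\sigma$. We write $\mathcal N(e_j)$ for the normal cone of the constraint set at $e_j$.

**Proposition 2.** *Suppose that $|y_k|\le1$ and that iteration $k$ is feasible. For some $\lambda$, its solution satisfies*
$$f_j+\lambda r^{j-k}+\varepsilon_j-e_j\in\mathcal N(e_j),\qquad |\varepsilon_j|\le CY(K-j)r^{K-j}, \tag{6}$$
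*for $k\le j\le K-2$. Moreover, $|y_K|\le CY$. Here*
$$Y=\sum_{i\in\mathbb Z} r^{|i-K|}|g_i|+\begin{cases}\big(N+\sum_{j=k}^{K-1}|g_j|\big)^{1/2}&\text{without (3)},\\[2pt] 1+\sum_{i\ge0}r^i|\nu_{K+i}|&\text{with (3)}.\end{cases} \tag{7}$$
*In particular, $Y\le C\sigma\sqrt N$.*

*Proof.* With (3), the bound on $y_K$ follows from
$$\xi_K-c_{K-1}=y_K+\sum_{i\ge0}r^i\nu_{K+i}. \tag{8}$$
Without (3), note that $(G1_{\ge K})_j=r^{K-j}/(1+r)$ for $j\le K$. Hence $u_j=g_j+O(1)+\tau y_Kr^{K-j}$ for $j<K$, with a constant $\tau>0$. With sums taken over $[k,K)$, the optimal cost is at least
$$\sum g_j^2-C\sum|g_j|-C|y_K|\Big(1+\sum r^{K-j}|g_j|\Big)+\tau^2r^2y_K^2 .$$
The feasible input $e_j\equiv y_k$ costs at most $\sum g_j^2+C\sum|g_j|+CN$. Comparing the two gives $|y_K|\le CY$.

Now vary $e_k,\dots,e_{K-2}$ while keeping $\sum r^je_j$ fixed. This changes neither the state at $k$ nor $(e_{K-1},y_K)$. The constraints are polyhedral, so the KKT conditions hold. They are (6) with $f+\varepsilon=-P^*(1_{<K}\,u)$, that is,
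$$\varepsilon=P^*\big(1_{\ge K}(g+Pe^<)\big)-y_KP^*\big(1_{<K}P1_{\ge K}\big).$$
The estimate on $\varepsilon_j$ follows from the decay of the kernel of $P$. ∎

### B. How Long the ZMP Can Stay on an Edge

Away from the ends of the horizon, (6) says that the ZMP can stay on the edge $e=1$ only if the pull is about 1 or more. We now bound how long this can last.

Let $Q=2G-G^2$, and fix $\theta\in(r,1)$ such that
$$\kappa:=\theta^{-n_d}\sum_l|Q_{l+1}-Q_l|\,\theta^{-|l|}<1. \tag{9}$$
Set $\chi=2\log r/\log\theta-2$. By Property 2 in the Appendix, such a $\theta$ exists and does not depend on the weights. Moreover, one can take $\chi=O(\sqrt{\eta\delta})$ as $\eta\delta\to0$ with $\eta\delta n_d$ bounded, e.g., for a fixed double support duration.

For an interval of integers, $\rho_j$ denotes the distance from $j$ to its complement. Let $s_0=1/2$ for footstep plans and $s_0=1/\sigma$ for general plans.

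**Proposition 3.** *Let $A$ be a constant. If $f_j\ge1-s_0-A\sigma r^{\rho_j}$ on an interval $I$, then $|I|\le M$, where*
$$M=\begin{cases}\lceil(2+\chi)n_\sigma+C\rceil&\text{for footstep plans},\\ \lceil N_0+C\log\sigma\rceil&\text{for general plans}.\end{cases} \tag{10}$$

*Proof.* By (5), $f/\gamma$ is a fifth difference of the sequence $\bar\nu=\nabla G^2(c+e^<)$.

For a general plan, $|\bar\nu_j|\le\sigma+2D$. After removing $2n_\sigma+C$ samples at each end of $I$, we have $f_j\ge1-2/\sigma$. By Property 1, the number of remaining samples is at most
$$4\left(\frac{60\gamma(\sigma+2D)}{1-2/\sigma}\right)^{1/5}\le N_0+C .$$

For a footstep plan, we first show that the steps shrink geometrically toward the middle of $I$. From (1), $a\Delta G=G-1$. Hence
$$\frac{a^2}{\gamma}\bar f_i=(\Delta c)_i-\sum_l(Q_{l+1}-Q_l)\,\nu_{i-l}. \tag{11}$$
Let $\Omega_j=1+\sigma\theta^{\rho_j}$, which satisfies $\Omega_{j+l}\le\theta^{-|l|}\Omega_j$. Let $Z=\sup_j|\nu_j|/\Omega_j<\infty$.

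If $\rho_j\le n_d$, then $|\nu_j|\le C\Omega_j$. Suppose instead that $\rho_j>n_d$ and $\nu_j\ne0$. At one end of the double support containing $j$ there is an $i\in I$ with $|i-j|\le n_d$ and $(\Delta c)_i=-|\nu_j|$. The hypothesis gives $\bar f_i\ge-C\Omega_j$, so (9) and (11) yield $|\nu_j|\le(\kappa Z+C)\Omega_j$. Since $\kappa<1$, we conclude that $Z\le C$.

Because $\theta>r$, it follows that $|\bar\nu_j|\le C\Omega_j$. Remove $(1+\chi/2)n_\sigma+C$ samples at each end of $I$. On the rest, $\Omega_j\le2$ and $f_j\ge1/4$. By Property 1, at most $C$ samples remain. ∎

The proof shows why stepping helps. Starting and stopping the region pulls the ZMP in both directions, and this detaches it from the edge.

## IV. The Critical Horizon

### A. Sufficient Horizons

**Proposition 4.** *Let $\beta>0$, and let the plan be given with fixed orientation. With or without (3), $N$ is safe*

- *for footstep plans, if $N\ge(3+\chi)n_\sigma+C\log\log\sigma$;*
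- *for general plans, if $N\ge N_0+C\log\sigma$.*

*Without (3), these horizons give internal stability from every initial state with $m_0\ge0$.*

*Proof.* For any prescribed constant $C_1$, the hypotheses with a suitable $C$ imply
$$C_1\sigma N^{3/2}r^{N-M}\le s_0. \tag{12}$$
Set $m^*=(1-r)s_0r^M/2$. We claim that a feasible iteration with $|y_k|\le1$ gives
$$1-y_{k+1}\ge\min\{(1-y_k)/r,\ m^*\}. \tag{13}$$
If $e_k=1$, this follows from (4).

Let then $e_k<1$, and consider $I=(k,k+M+1]$. By (12), $|\varepsilon_j|\le r^{\rho_j}$ for $k\le j\le k+M+1$. Condition (6) at $j=k$ gives $\lambda\le C\sigma$. If $e_j\ge1-s_0$ on all of $I$, then (6) gives $f_j\ge1-s_0-A\sigma r^{\rho_j}$ on $I$, with $A$ independent of $M$. This contradicts Proposition 3.

So $1-e_j>s_0$ for some $j\in I$. Iterating (4) gives
$$1-y_{k+1}=(1-r)\sum_{j=k+1}^{K-1}r^{j-k-1}(1-e_j)+r^{N-1}(1-y_K). \tag{14}$$
The right-hand side is at least $2m^*-C\sigma\sqrt N r^{N}\ge m^*$, which proves (13).

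The symmetric inequality holds for $1+y$. Without (3) every iteration is feasible, so $|y_0|\le1$ implies $|y_k|\le1$ for all $k$.

With (3), equations (4) and (8) show that a constant input achieves $\xi_K=z_{K-1}$ whenever $1-|y_k|\ge C\sigma r^N$. By (12), this holds if $1-|y_k|\ge m^*$. The latter is true at $k=0$ and is preserved by (13). ∎

Since no controller can avoid divergence when $m_0<0$, the last statement of the proposition cannot be improved. Above the threshold, the scheme without a terminal constraint is as safe as a controller that knows the entire plan.

### B. Necessary Horizons

**Proposition 5.** *Let $\beta>0$ and $0<\epsilon\le1/2$. For all sufficiently large $\sigma$, $N$ is not safe*

- *for footstep plans, if $N\le(3-\epsilon)n_\sigma$, with or without (3);*
- *for general plans without (3), if $N\le(1-\epsilon)N_0$;*
- *for general plans with (3), if $N\le(1-\epsilon)\cos^2(\pi/20)\,N_0$.*

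*Proof.* Assume that $N$ is safe. All plans below move along the shorter side of the region. Constants may depend on $\epsilon$, and $o(\cdot)$ refers to $\sigma\to\infty$, uniformly in $N$.

*Step 1: surprises.* A *surprise at $K$* is a modification of the plan. For footstep plans, it inserts a backward step of full length with first increment at $K$. For general plans, it lowers $\nu_K$ by $\epsilon\sigma$. It is invisible up to iteration $K-N$, and it raises $y_j$ by $\Gamma r^{K-j}$ for $j\le K-N+1$, where $\Gamma\ge\epsilon\sigma$.

If $\Gamma r^{N-1}>1$, a sufficiently late surprise makes a standing robot diverge. Hence
$$\Gamma r^{N-1}\le1,\qquad N\ge n_\sigma-C. \tag{15}$$

For a plan to be chosen, start from the centered state $w=Gc$, which has $y_0=0$. Let $k$ be the first iteration with $e_k>-1$. As long as $e=-1$ we have $y_j=r^{-j}-1$, so $k$ exists and $k\le C$. We will arrange that
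$$1-y_{k+1}=o(\sigma r^N). \tag{16}$$
A surprise at $K=k+N$ then gives $y_{k+1}>1$.

The modified plan still has $m_0\ge1/3$. Indeed, before the modification we have $1/2\le y_{k+1}\le r^{-k-1}-1$ by (15) and (16). The new $y_0$ is therefore $\Gamma r^K\le r^{k+1}\le2/3$. So (16) contradicts safety.

*Step 2: a criterion for (16).* Let $0<p'<p<1$, $t=N-\lceil pn_\sigma\rceil$, and $J=(k,t]$. By (15), $t\to\infty$. Suppose that $Y\le C\sigma^{p'}$ and that
$$\bar f_j-r^{j-k}\bar f_k\ge1+\epsilon/4+C_2r^{\rho_j/2}\quad\text{on }J, \tag{17}$$
where $C_2$ is a large constant independent of the plan. The bound on $Y$ makes $\varepsilon_j=o(1)$ on $[k,t]$. Since $e_k>-1$, condition (6) gives $\lambda\ge-\bar f_k-C$.

Let $\omega=(1-e)1_J\ge0$. As $H$ annihilates constants,
$$f_j=\bar f_j+(H\omega)_j+O(r^{\rho_j/2})\quad\text{on }J.$$
Wherever $\omega_j>0$, (6) and (17) then imply $\omega_j+(H\omega)_j\le0$. Multiplying by $\omega_j$ and summing gives $\|\omega\|^2+\|P\omega\|^2\le0$. Thus $e=1$ on $J$, and (14) yields
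$$1-y_{k+1}\le2r^{t-k}+CYr^{N}\le C\sigma^pr^N .$$
This is (16).

*Step 3: footstep plans.* Take $p=1-\epsilon/2$, so that $t\le(2-\epsilon/2)n_\sigma$. The plan consists of a full backward step, a pause on $[-j_0,t+j_0]$, and a full forward step. By (11) and the kernel (21) in the Appendix, for $0\le j\le t$,
$$\bar f_j=\sigma\big(\varphi(j)+\varphi(t-j)\big),\qquad \varphi(j)=(A_1j+A_2)r^j,\quad A_1>0 .$$
Choose the constant $j_0\ge1$ large enough that $A_2>0$. On $J$,
$$\bar f_j-r^{j-k}\bar f_k=\sigma\big(A_1(j-k)r^j+\varphi(t-j)-r^{j-k}\varphi(t-k)\big).$$
The last term in the bracket is $o(r^j)$. The expression is therefore at least $\sigma(r^j+r^{t-j})/C\ge\sigma^{\epsilon/4}/C$, and (17) holds. Also $|g_j|\le C\sigma(r^{|j|}+r^{|j-t|})$, so (7) gives $Y\le C\sigma^{1/2}$ with or without (3).

*Step 4: general plans.* Take $p=9/10$ and $\ell=\lceil n_\sigma^2\rceil$. Let $\Pi$ be the Chebyshev polynomial of degree five on an interval of length $(1-\epsilon/2)N_0$, scaled so that $\gamma\Pi^{(5)}=1+\epsilon/2$. On that interval,
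$$|\Pi|\le(1+\epsilon/2)(1-\epsilon/2)^5\sigma\le(1-5\epsilon/4)\sigma,\qquad|\Pi'|\le C\sigma^{4/5},\qquad|\Pi''|\le C\sigma^{3/5}.$$
Place the interval so that it contains $[-\ell,N+\ell]$. With (3), also place the largest zero of $\Pi$ at $N$. This is possible because that zero lies at the fraction $\cos^2(\pi/20)$ of the interval.

Let $\psi_j=r^{|j|/2}+r^{|t-j|/2}$. Define $\nu'$ by summing the equation $\gamma(\nabla^5\nu')_{j+3}=A_3(L^2\psi)_j$ five times from $-\infty$, where $A_3$ is a constant. Then $|\nu'_j|\le C(1+|j|)^4$ and $|(\Delta\nu')_j|\le C(1+|j|)^2$.

The plan has $\nu_j=\Pi(j)+\nu'_j$ on $[-\ell,N+\ell]$ and $\nu_j=0$ elsewhere. On that range $\nu'=O(\sigma^{4/5})$, so the speed bound holds even after a surprise. By (5),
$$\bar f_j=1+\epsilon/2+A_3\psi_j+o(1)\quad\text{on }[0,N].$$
On $J$ we have $\psi_j-r^{j-k}\psi_k\ge(1-\sqrt r)\psi_j$ and $r^{j-k}\le r^{\rho_j/2}\le C\psi_j$. So (17) holds if $A_3$ is large.

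Finally, $|g_j|\le C\sigma^{3/5}$ on $[-\ell/2,N+\ell/2]$. With (3), the position of the zero gives $|\nu_{K+i}|\le C(1+i)\sigma^{4/5}$. In both cases (7) gives $Y\le C\sigma^{4/5}$. ∎

Three remarks follow.

- The factor three has a direct interpretation. A backward step pins the ZMP to the front edge for about $n_\sigma$ samples after it, and a forward step does so for about $n_\sigma$ samples before it. A further $n_\sigma$ samples are needed to absorb an unseen step.
- Suppose that along each axis every nonzero step is at least a fixed fraction of a full step. In the proof of Proposition 3, $Z\le C$ then forces $\nu_j=0$ for $\rho_j\ge C$ and large $\sigma$. Any $\theta\in(r,1)$ can be used from there on. Step 3 uses only full steps, so for this class the factor is exactly three.
- Since $\cos^2(\pi/20)>0.975$, the capturability constraint saves less than 2.5% of the leading term on general plans.

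## V. Turning, Footstep Placement and Velocity Tracking

### A. The Extended Scheme

The rectangles $E_j$ may now have arbitrary given orientations. At the first sample $i\ge0$ of each double support, the MPC may correct the step by a vector $b_i$ in a convex polygon $\mathcal B_i\ni0$. At all other samples $\mathcal B_i=\{0\}$. If $\hat c$ is the candidate plan, then
$$c=\hat c+\phi*b,\qquad \phi_l=\min\{1,(l+1)/n_d\}\ \text{ for } l\ge0,\qquad\phi_l=0\ \text{ for } l<0 .$$
We assume that all corrected plans respect the speed bound. Iteration $k$ commits $b_k$. The stage cost gains the terms $\beta_f|b_j|^2+\alpha_v|\dot x(j\delta)-v_j^{\rm ref}|^2$, where $\beta_f>0$, $\alpha_v\ge0$, and the reference speed is at most $v$.

Rescale $b$ (and $\phi$ accordingly) so that its weight is $\beta$. Let $q_j=(e_j,b_j)\in U_j=E_j\times\mathcal B_j$, and note that $\operatorname{diam}U_j\le C\sigma$. Define $y_j$ using only the corrections made before $j$. Then
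$$y_j=Bq_j+r\,y_{j+1},\qquad Bq=(1-r)\Big(e+b\sum_l r^l\phi_l\Big),\qquad\mathcal Y_k=\sum_{i\ge0}r^iBU_{k+i}.$$

Append the weighted velocity to $R$ as a second row, include its reference in $g$, and extend trajectories by $q_j=(y_K,0)$ for $j\ge K$. The cost is again $\sum|q_j|^2+|u_j|^2$, with $u=g+Pq$, $Pq=RG(e+\phi*b)$ and $|g_j|\le C\sigma$. The kernel of $P$ is still $O(r^{|l|})$, because $R$ annihilates constants.

For a unit vector $\mathbf n$, define
$$m_k(\mathbf n)=\max_{y\in\mathcal Y_k}\mathbf n\cdot(y-y_k),\qquad s_j(\mathbf n)=\max_{q\in U_j}\mathbf n\cdot B(q-q_j)\ge0 .$$
Then $m_k=\min_{\mathbf n}m_k(\mathbf n)$, and
$$m_k(\mathbf n)=\sum_{j=k}^{t-1}r^{j-k}s_j(\mathbf n)+r^{t-k}m_t(\mathbf n). \tag{18}$$
Comparing support functions shows that a value $\bar y$ can be reached at time $t$ whenever
$$r^{t-k}(|\bar y|+C\sigma)\le m_k. \tag{19}$$

### B. Recursive Feasibility and Stability

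The argument of Proposition 4 no longer applies, because the first input does not bound a vector multiplier. Instead we show that the closed loop is almost optimal over a longer window. We use exponential weights in the manner of Combes and Thomas [12], and a splicing of trajectories familiar from economic MPC [11], [13].

**Proposition 6.** *For the extended scheme with $\beta>0$, with or without (3), $N$ is safe*

- *for footstep plans with $\alpha_v=0$, if $N\ge C\log\sigma$;*
- *for general plans with $\alpha_v=0$, if $N\ge N_0+C\log\sigma$;*
- *for both classes with $\alpha_v>0$, if $N\ge C\sigma$.*

*Proof.* The pull is $f=-GR^*(g+Pq^<)$. If $\alpha_v=0$, Proposition 3 applies to $\mathbf n\cdot f$ and the corrected plan. If $\alpha_v>0$, then $f$ is a first difference of a sequence bounded by $C\sigma$, and we set $M=\lceil C\sigma\rceil$. In all cases:

(S) For every $\mathbf n$, any $M+1$ consecutive samples contain one with $\mathbf n\cdot f_j<1-1/\sigma$.

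Let $\Theta=N+\sigma$ and $\ell=\lceil A\log\Theta\rceil$, where the large constant $A$ is chosen last. We write $\lesssim$ for an inequality up to a factor $\Theta^C$, and call a quantity *negligible* if it is $\lesssim e^{-\ell/C}$. In both cases $C$ is independent of $A$. The hypotheses imply $N\ge M+10\ell$. Set $m^*=r^{M+3\ell}$.

Let $\mathcal P(k,K)$ be the MPC problem from the closed-loop state at $k$ with terminal time $K$, where $N-1\le K-k\le2N$. Denote its value by $V_k(K)$.

*Step 1: optimality conditions.* Let $m_k\ge m^*$. By (8), constraint (3) involves only $y_K$ and the last $n_d$ inputs. It holds when those inputs vanish and $y_K$ takes a suitable value of size $O(\sigma)$. By (19), $\mathcal P(k,K)$ is feasible with cost $\lesssim1$. The last jerk term then gives $|y_K|\lesssim1$ at the optimum.

Let $F=q^<+P^*(g+Pq^<)$. As in Proposition 2, for $k\le j<K-n_d$,
$$-F_j+r^{j-k}B^T\lambda+\varepsilon_j\in\mathcal N(q_j),\qquad|\varepsilon_j|\lesssim r^{K-j}.$$
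If $\lambda\ne0$, take $\mathbf n=\lambda/|\lambda|$. The inclusion gives $r^{j-k}|\lambda|s_j(\mathbf n)\lesssim1$. Summing over $j$ and using (18) gives $|\lambda|\lesssim1/m_k$. Hence the *residual* satisfies
$$\operatorname{dist}(-F_j,\mathcal N(q_j))\lesssim r^{j-k}/m_k+r^{K-j}. \tag{20}$$

*Step 2: solutions agree away from their ends.* Let $q,q'$ be two such solutions, with negligible residuals on $[t-\ell,t+\ell]$. Set $\tilde q=q^<-q'^<$. By monotonicity of normal cones, $\tilde q_j\cdot(\tilde q+H\tilde q)_j$ has a negligible upper bound on that interval. Elsewhere it is $\lesssim1$.

Multiply by $e^{-2\vartheta|j-t|}$ and sum over $j$, where $\vartheta>0$ satisfies $\sum_l\|H_l\|(e^{\vartheta|l|}-1)\le1/2$. The sum has a negligible upper bound. With $X_j=e^{-\vartheta|j-t|}\tilde q_j$, it is at least
$$\|X\|^2+\langle X,HX\rangle-\tfrac12\|X\|^2\ge\tfrac12\|X\|^2 .$$
Therefore $|q_t-q'_t|$ is negligible.

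*Step 3: each applied input is almost optimal for a longer horizon.* Let $m_k,m_{k+1}\ge m^*$ and $k+N\le K\le k+2N$. Let $q$ solve $\mathcal P(k,k+N)$ and $q'$ solve $\mathcal P(k,K)$. Set $t=k+M+6\ell$. By Steps 1 and 2, $q-q'$ is negligible on $[t-\ell,t+\ell]$. So is $\zeta=|y_t-y'_t|$.

Build a trajectory that follows $q$ before $t$ and $q'$ from $t$ on. If $\zeta>0$, repair the mismatch by replacing $q$ on $[k+1,t)$ with $(1-\zeta)q+\zeta\hat q$. Here $\hat q$ is an admissible input steering $y_{k+1}$ to $y_t+(y'_t-y_t)/\zeta$, which exists by (19). The result is feasible for $\mathcal P(k,K)$ and starts with $q_k$. Since the kernel of $P$ decays exponentially, its stage costs differ negligibly from those of $q$ before $t$ and from those of $q'$ afterwards.

The opposite splice, repaired in the same way on $[k,t)$, is feasible for $\mathcal P(k,k+N)$. By optimality of $q$, its cost on $[k,t)$ exceeds that of $q'$ by at most a negligible amount. Applying this to the first splice gives
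$$|q_k|^2+|u_k|^2+V_{k+1}(K)\le V_k(K)+\text{negligible}.$$

*Step 4: induction.* Assume $m_i\ge m^*$ for $0\le i\le k$. Let $K=k+N$ and $k_0=\max\{0,k-M-4\ell\}$. Let $q$ consist of the applied inputs on $[k_0,k)$ followed by the prediction made at $k$. Summing Step 3 shows that $q$ solves $\mathcal P(k_0,K)$ up to a negligible cost. By strong convexity, it differs negligibly from the exact solution $q^*$ on $[k_0,K)$.

The residual of $q^*$ is negligible on $[k+\ell,K-\ell]$. This follows from (20), using $m_0\ge1/3$ when $k_0=0$. Fix $\mathbf n$, and use (S) for $q^*$ to choose $j\in[k+\ell,k+\ell+M]$. There is a vector $\mu$ normal to $E_j$ at $e^*_j$, with $|\mu|\lesssim1$, such that $f_j-e_j^*-\mu$ is negligible. Hence $\mathbf n\cdot(e_j^*+\mu)\le1-1/(2\sigma)$.

Property 3 now gives $s_j(\mathbf n)\ge\Theta^{-C}$ for $q^*$, and therefore also for $q$. By (18),
$$m_{k+1}(\mathbf n)\ge r^{M+\ell}\Theta^{-C}-r^{N-1}\Theta^C\ge m^* .$$
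Thus $m_k\ge m^*$ for all $k$. This gives internal stability and, by Step 1, recursive feasibility. ∎

## VI. Conclusions

A long horizon makes the classical MPC stable on all plans of bounded speed if and only if the cost centers the ZMP. For given footsteps of fixed orientation, the leading terms of the critical horizon, in seconds, are as follows.

| Scheme | Footstep plans | General plans |
|---|---|---|
| Jerk only, with or without capturability | no safe horizon | no safe horizon |
| Jerk and centering | $(3+O(\sqrt{\eta\delta}))\,\eta^{-1}\log(v/d)$ | $4(120\,\alpha v/\beta d)^{1/5}$ |
| Jerk, centering and capturability | as above | 0.975 to 1 times the above |
| IS-MPC (sufficient preview, from [9]) | $\eta^{-1}\log(v/d)$ | $\eta^{-1}\log(v/d)$ |

The comparison explains what the anticipative tail of [9] achieves. By conjecturing a centered ZMP, it keeps control authority in reserve by design. The classical scheme keeps a reserve only where its cost happens to leave one, and a capturability constraint does little to change this.

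These are worst-case statements for the nominal model, with ZMP constraints imposed at the sampling instants. The thresholds are asymptotic, and we have not evaluated the constants in the lower-order terms. It remains open to close the gap $\chi$ for arbitrary step lengths and to find the sharp constant for footstep plans in Proposition 6.

## Appendix

The first property is a discrete form of Chebyshev's classical extremal inequality.

**Property 1.** *If $|\zeta_0|,\dots,|\zeta_{M+4}|\le V$ and all $M$ fifth differences of this sequence are at least $\vartheta>0$, then $M\le4(60V/\vartheta)^{1/5}$.*

*Proof.* Consider the quintic cardinal spline with B-spline coefficients $\zeta_i$. On an interval of length $M$ it is bounded by $V$, and its fifth derivative is at least $\vartheta$. Its divided difference at the six Chebyshev extrema of that interval is therefore at least $\vartheta/120$. The weights of the divided difference alternate in sign. So it is at most $V$ times the leading coefficient $\frac12(4/M)^5$ of the Chebyshev polynomial. ∎

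**Property 2.** *Some $\theta\in(r,1)$ satisfies (9). As $\eta\delta\to0$ with $\eta\delta n_d$ bounded, it can be chosen so that $\chi=O(\sqrt{\eta\delta})$.*

*Proof.* We have $G_0=(1+4a)^{-1/2}\le\eta\delta/2\le3/16$, and
$$(G^2)_l=G_0^2\,r^{|l|}\Big(|l|+\frac{1+r^2}{1-r^2}\Big). \tag{21}$$
Both $G_l$ and $(G^2)_l$ decrease with $|l|$. Hence, at $\theta=1$,
$$\kappa\le4G_0+2(G^2)_0=G_0(5+G_0^2)<1 .$$
The first claim follows by continuity.

For the second, let $h=\log(1/r)$. By (21), $|Q_{l+1}-Q_l|=O(h^2(1+h|l|)r^{|l|})$ with an absolute constant. Taking $\theta=r^{1-\epsilon}$ gives $\kappa=O(e^{hn_d}h/\epsilon^2)$. This is below 1 when $\epsilon$ is a large multiple of $\sqrt h$. ∎

**Property 3.** *Let $E$ be a centered rectangle with half-sides $d_1,d_2\ge1$, let $\mu$ be normal to $E$ at $e$, and let $\mathbf n$ be a unit vector. With $s=\max_{e'\in E}\mathbf n\cdot(e'-e)$, we have $\mathbf n\cdot(e+\mu)\ge1-s(1+|\mu|)$.*

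*Proof.* In the axes of $E$, $s=\sum_i(|n_i|d_i-n_ie_i)$, so $\mathbf n\cdot e\ge1-s$. If $n_i\mu_i<0$, then $e_i=-d_i\operatorname{sign}n_i$, and the $i$-th term of $s$ is at least $|n_i|$. Hence $\mathbf n\cdot\mu\ge-s|\mu|$. ∎
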